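# Heavy Tails and Mixing Time Need Not Multiply: Tight Complexity of Gradient Methods under Markovian Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian gradient noise is controlled in three ways in recent analyses: uniformly, conditionally on the previous state, or under the invariant distribution. These are one moment condition imposed at lags $0$, $1$ and $\infty$. We determine how the oracle complexity depends on the whole sequence of lagged $\alpha$-th moments, for $1<\alpha\le2$. A single explicit effective variance gives the minimax complexity of smooth non-convex problems and the leading high-probability term for smooth convex problems, up to constants depending only on $\alpha$. In particular, a moment bound at lag one makes the costs of heavy tails and slow mixing add. The convex complexity is then of order $\varepsilon^{-\alpha/(\alpha-1)}+\tau\varepsilon^{-2}$, rather than $\tau\varepsilon^{-\alpha/(\alpha-1)}$, so for $\alpha<2$ the mixing time $\tau$ disappears from the leading term.

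## 1 Introduction

A familiar rule for optimization along a Markov chain is that $N$ dependent samples are worth $N/\tau$ independent ones, where $\tau$ is the mixing time. Skipping samples achieves this rate up to logarithms, and for bounded noise it cannot be improved (Duchi et al., 2012).

Podzorova et al. (2026) obtained high-probability guarantees for unbounded Markovian noise. Their paper places three conditions side by side: uniformly bounded noise, a bounded second moment given the previous state, and a bounded stationary variance (their Assumptions 6, 7 and 8). These differ only in how many steps before the sample one conditions. For second moments, this lag does not affect the leading stochastic term. They leave moments of order $\alpha<2$ open, and the usual rule suggests that the answer should again be $\tau$ times the independent complexity.

However, the lag limits how long an outlier can persist, which the mixing time does not describe. A chain may mix slowly while its outliers last a single step. This leads to our question:

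*How does the complexity depend on the lag at which the moments of the noise are bounded?*

**Our contributions.**

1. We associate an **effective variance** with every sequence of lagged moment bounds, and prove a Batch Lemma for it with no logarithmic loss.
2. We give **high-probability guarantees** for a normalized method on non-convex problems and an accelerated method on convex problems.
3. We prove **matching lower bounds** for every such sequence and every mixing time, against all randomized algorithms.
4. We deduce that heavy tails and mixing **add** under a lag-one bound. For diffusive chains we obtain intermediate exponents, with a transition at a Sobolev exponent.

## 2 Related Works

**Markovian stochasticity.** Dorfman and Levy (2022) introduced randomized multilevel batches in this setting. Beznosikov et al. (2023) and Solodkin et al. (2024) combined them with acceleration under pointwise noise bounds. The closest work is Podzorova et al. (2026), which treats lag one with $\alpha=2$ for convex problems and lag zero for non-convex problems. Biyikoglu and Srikant (2026) handle unbounded noise that is Lipschitz in the query point, a regularity we do not assume.

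**Heavy-tailed noise.** For independent samples the exponent $\alpha/(\alpha-1)$ is classical (Nemirovski and Yudin, 1983). It is attained by clipping (Zhang et al., 2020; Sadiev et al., 2023) and by normalization (Hübler et al., 2024). For Markovian samples, Tyurin et al. (2026) use skipping under a stationary $\alpha$-th moment. Sarkar et al. (2026) study optimal mixing and tail dependence under the Polyak–Łojasiewicz condition, and Agrawal et al. (2026) study concentration of stochastic approximation. We claim no novelty for independent noise or for the product law under stationary moments, both of which are endpoints of our formula.

Table 1: Smooth convex problems, with $\kappa=\sqrt{LR^2/\varepsilon}$, $s=\sigma R/\varepsilon$ and $\alpha'=\alpha/(\alpha-1)$. The function $V$ is defined in (1).

| Reference | Moment bound | Oracle complexity |
|---|---|---|
| Solodkin et al. (2024) | lag $0$ | $\tilde{\mathcal O}(\kappa+\tau s^2)$ |
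| Podzorova et al. (2026) | lag $1$, $\alpha=2$ | $\tilde{\mathcal O}(\kappa+\tau s^2)$ |
| Skipping (cf. Tyurin et al., 2026) | stationary, $\alpha\le2$ | $\tilde{\mathcal O}(\tau\kappa+\tau s^{\alpha'})$ |
| **This work** | lag $1$, $\alpha\le2$ | $\tilde\Theta(\kappa+s^{\alpha'}+\tau s^2)$ |
| **This work** | any profile, $\alpha\le 2$ | $\Theta\big(R^2V(\varepsilon/R)\,\varepsilon^{-2}\log\frac1\delta\big)$ as $\varepsilon\to0$ |

**Techniques.** Our Batch Lemma adapts the maximal-function proof of Sobolev inequalities (Hedberg, 1972; Varopoulos, 1985). The estimator combines the median selection of Nemirovski and Yudin (1983) with truncation (Bubeck et al., 2013; Nazin et al., 2019). The non-convex lower bound borrows the chain structure and soft projection of Carmon et al. (2020) and the smoothed progress indicator of Arjevani et al. (2023). The erasure noise used in the latter is too large for general profiles, so we hide each link of the chain behind a noisy sign vector instead.

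## 3 Preliminaries

**Notation.** Norms are Euclidean, and $\operatorname{clip}_\lambda$ is the projection onto the ball of radius $\lambda$ about zero. We fix $\alpha\in(1,2]$ and write $\alpha'=\alpha/(\alpha-1)$ and $q=\ln(4/\delta)$, where $\delta\in(0,1)$. Implicit constants depend only on $\alpha$ unless stated otherwise. For a kernel $Q$ and a measure $\pi$, write $Qu(z)=\int u(z')Q(z,dz')$ and $\pi u=\int u\,d\pi$.

**Problem.** We minimize $f(x)=\mathbb E_{\xi\sim\pi}f(x,\xi)$ over $\mathbb R^d$. The $t$-th oracle call, at an adaptively chosen point $x$, returns $\nabla f(x,\xi_t)$. The states $\xi_t$ are not observed. Every transition counts as a call, even if its answer is discarded. The noise is $h_x(z)=\nabla f(x,z)-\nabla f(x)$.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** The function $f$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

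**Assumption 3 (Mixing).** The chain $(\xi_t)$ has kernel $Q$, invariant distribution $\pi$ and an arbitrary initial state. For an integer $\tau\ge1$ and all $t\ge0$,
$$\sup_z\|Q^t(z,\cdot)-\pi\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}.$$

**Assumption 4 (Moment profile).** There are numbers $\infty\ge\sigma_0\ge\sigma_1\ge\dots\ge\sigma>0$, with $\sigma$ finite, such that for all $x$, $z$ and $m\ge0$,
$$\pi h_x=0,\qquad \pi\|h_x\|^\alpha\le\sigma^\alpha,\qquad Q^m\|h_x\|^\alpha(z)\le\sigma_m^\alpha .$$

The ordering loses no generality, because a bound at one lag implies the same bound at later lags and under $\pi$. For $\alpha=2$, the three conditions of Podzorova et al. (2026) correspond to $\sigma_0=\sigma$, to $\sigma_1=\sigma$, and to $\sigma_m\equiv\infty$.

**Definition (Effective variance).** For an accuracy $0<b\le\sigma$, put
$$\lambda_b=\Big(\frac{\sigma^\alpha}{b}\Big)^{\frac1{\alpha-1}},\qquad V(b)=\sigma^\alpha\max_{0\le m<\tau}\,(m+1)\min\{\sigma_m,\lambda_b\}^{2-\alpha}.\tag{1}$$

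Here $\lambda_b$ is the level at which truncation causes bias at most $b$. The $m$-th term is the long-run variance produced by bursts of length $m+1$ and height $\min\{\sigma_m,\lambda_b\}$. Directly from (1), for $c\ge1$,
$$V(b)\ge\tau\sigma^2,\qquad V(b)\le V(b/c)\le c^{\alpha'-2}V(b),\qquad \frac{\sigma^\alpha\lambda_b^{2-\alpha}}{b^2}=\Big(\frac\sigma b\Big)^{\alpha'}.\tag{2}$$
We also use the *settling lag* $m_*=\min\big(\{m\ge1:\sigma_m\le2\sigma\}\cup\{2\tau\}\big)$.

**Example (Fresh heavy-tailed emissions).** Let the noise be a bounded, centered function of a finite ergodic chain, plus a fresh centered emission whose $\alpha$-th moment is bounded uniformly over states. This is the infinite-variance version of the example of Podzorova et al. (2026). It satisfies Assumption 4 with $\sigma_0=\infty$ and $\sigma_1=\sigma$, for a suitable $\sigma$.

## 4 Main Results

Both upper bounds rest on the following estimate.

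**Lemma 1 (Batch Lemma).** *Let Assumptions 3 and 4 hold, and let the chain be stationary. If a measurable vector function satisfies $\|u\|\le\min\{\|h_x\|,\lambda_b\}$, then for every $B\ge1$,*
$$\mathbb E\Big\|\frac1B\sum_{t=1}^Bu(\xi_t)-\pi u\Big\|^2\le\frac{8\alpha'V(b)}B.$$

Bounding each covariance separately would replace the maximum in (1) by a sum, which can lose a factor $\log\tau$. The maximal ergodic theorem removes this loss (Appendix B).

Our methods use two subroutines at a fixed point $x$.

- **Center$(x,n)$.** Make $nm_*$ calls and keep every $m_*$-th answer. For each kept answer, find the smallest ball around it containing more than half of the kept answers. Return an answer with the smallest such ball.
- **Batch$(x,c,b,B)$.** Discard $\tau\lceil\log_2(4\lambda_b/b)\rceil$ calls. From the next answers $g_1,\dots,g_B$, return $c+\frac1B\sum_t\operatorname{clip}_{2\lambda_b}(g_t-c)$.

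### Normalized method for the non-convex case

> **Algorithm 1.** Set $b=\varepsilon/48$, $B=\lceil144\alpha'V(b)/b^2\rceil$, $\gamma=b/(Lq)$ and $K=\lceil q(1+L\Delta/b^2)\rceil$.
>
> For $k=0,\dots,K-1$:
> 1. $c^k=\text{Center}(x^k,8)$ and $G^k=\text{Batch}(x^k,c^k,b,B)$.
> 2. $x^{k+1}=x^k-\gamma G^k/\|G^k\|$, with $0/0=0$.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, with $f(x^0)-\inf f\le\Delta$ and $\varepsilon\le\sigma$. With probability at least $1-\delta$, Algorithm 1 achieves $\frac1K\sum_{k<K}\|\nabla f(x^k)\|\le\varepsilon$. Its number of calls is*
$$\mathcal O\Big(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\frac{V(\varepsilon)}{\varepsilon^2}\,q\Big).$$

The proof is in Appendix C. Each gradient estimate needs to be accurate only with constant probability, so no logarithm of $\varepsilon$ appears.

### Accelerated method for the convex case

Running Batch at every iteration would multiply the deterministic term by $\tau$. We therefore run it with probability $p$, inside the accelerated scheme of Lan (2012).

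> **Algorithm 2.** Set $z^0=x^0$, $A_k=k(k+1)/2$, and
> $$b=\frac{\varepsilon}{55R},\quad K=\Big\lceil\max\Big\{\sqrt{\frac{LR}b},\frac{96q\sigma}b\Big\}\Big\rceil,\quad\Lambda=\frac{Kb}q,\quad\eta=\frac R{4K^2b},$$
> $$p=\min\Big\{1,\frac{(48\sigma)^2}{\Lambda b}\Big\},\quad B=\Big\lceil\frac{144\alpha'V(b)}{p\Lambda b}\Big\rceil,\quad n=\Big\lceil2\log_2\frac{4K}\delta\Big\rceil.$$
> For $k=1,\dots,K$:
> 1. $y^k=(A_{k-1}x^{k-1}+kz^{k-1})/A_k$ and $c^k=\text{Center}(y^k,n)$.
> 2. Toss an independent coin. With probability $p$, compute $G^k=\text{Batch}(y^k,c^k,b,B)$ and set $g^k=c^k+\operatorname{clip}_\Lambda\big((G^k-c^k)/p\big)$. Otherwise set $g^k=c^k$.
> 3. Let $z^k$ be the projection of $z^{k-1}-\eta kg^k$ onto the ball of radius $R$ about $x^0$.
> 4. $x^k=(A_{k-1}x^{k-1}+kz^k)/A_k$.

**Theorem 2.** *Let Assumptions 1–4 hold. Put $\kappa=\sqrt{LR^2/\varepsilon}$, and suppose that $s=\sigma R/\varepsilon\ge1$. With probability at least $1-\delta$, Algorithm 2 achieves $f(x^K)-f(x^*)\le\varepsilon$ and its number of calls is*
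$$\mathcal O\Big(\frac{R^2V(\varepsilon/R)}{\varepsilon^2}\,q+\tau\min\{\kappa,qs^2\}\log(2s)+m_*(\kappa+qs)\log\frac{2(\kappa+s)}\delta\Big).$$

As $\varepsilon\to0$, the last two terms are $\tilde{\mathcal O}(1/\varepsilon)$, so the first dominates. Throughout the range $s\ge1$, the bound is $\tilde{\mathcal O}(m_*\kappa+R^2V(\varepsilon/R)/\varepsilon^2)$. The proof is in Appendix D.

### Lower bounds and consequences

**Theorem 3.** *There is $c=c(\alpha)>0$ such that the following holds for every moment profile and every $\tau$, even for stationary chains.*

*(i) Let $\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. In sufficiently high dimension, every randomized algorithm has an instance of the setting of Theorem 1 on which, with probability at least $1/2$, its first $cL\Delta V(\varepsilon)/\varepsilon^4$ query points all satisfy $\|\nabla f(x)\|>\varepsilon$.*

*(ii) Let $\varepsilon\le c\min\{\sigma R,LR^2\}$ and $\delta\le1/8$. Suppose a randomized algorithm makes at most $N$ calls and returns an $\varepsilon$-minimizer with probability at least $1-\delta$ on every one-dimensional instance of the setting of Theorem 2. Then*
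$$N\ge c\,\frac{R^2V(\varepsilon/R)}{\varepsilon^2}\ln\frac1\delta.$$

The proof, in Appendix E, builds a chain whose bursts have the length and height that maximize (1).

**Corollary 1 (Additive law).** *Let $\sigma_0=\infty$ and $\sigma_1=\sigma$. At constant confidence and in the ranges of Theorem 3, the non-convex and convex minimax complexities are*
$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big[\Big(\frac\sigma\varepsilon\Big)^{\alpha'}+\tau\Big(\frac\sigma\varepsilon\Big)^2\Big]\Big)\qquad\text{and}\qquad\tilde\Theta\big(\kappa+s^{\alpha'}+\tau s^2\big).$$

*Proof.* More generally, let the first finite bound be $\sigma_m=\sigma$, with $1\le m\le\tau$. Then (1) and (2) give
$$V(b)/b^2=\max\{m(\sigma/b)^{\alpha'},\ \tau(\sigma/b)^2\}.\tag{3}$$
Take $m=1$, so that $m_*=1$. Apply Theorems 1–3 and the noiseless lower bound $\Omega(\kappa)$ in high dimension (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). ∎

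Formula (3) says that the heavy-tailed term is multiplied by the lag, while the mixing time multiplies only a light-tailed term. At lag one there is a short explanation. The noise is the sum of the martingale difference $h_x(\xi_t)-Qh_x(\xi_{t-1})$, which carries the heavy tails, and the bounded term $Qh_x(\xi_{t-1})$, which carries the memory.

**Remark 1.** For $\alpha<2$, the mixing time in Corollary 1 need not be known at high accuracy. Running Algorithm 1 with $\lceil(\sigma/\varepsilon)^{\alpha'-2}\rceil$ in place of $\tau$ attains the complexity of independent sampling on every chain whose mixing time is at most this value.

**Corollary 2 (Diffusive chains).** *Let Assumption 3 and the two stationary conditions of Assumption 4 hold. Suppose that $Q^m(z,\cdot)\le A(\tau/(m+1))^{D/2}\pi$ for all $z$ and $m<\tau$, where $A\ge1$ and $D>0$. Put $S=\sigma/b$. For the resulting profile, with constants also depending on $A$ and $D$,*
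$$\frac{V(b)}{b^2}=\begin{cases}\Theta(\tau S^2),&\alpha\ge\frac{2D}{D+2},\\[2pt]\Theta\big(\tau S^{\alpha'(1-2/D)}\big),&\alpha<\frac{2D}{D+2}\ \text{ and }\ \tau\ge S^{2\alpha'/D}.\end{cases}$$

*Proof.* The profile is $\sigma_m^\alpha=A(\tau/(m+1))^{D/2}\sigma^\alpha$ for $m<\tau$. Hence
$$V(b)/b^2=S^2\max_{1\le j\le\tau}j\min\{A(\tau/j)^{D/2},S^{\alpha'}\}^{(2-\alpha)/\alpha}.$$
In the first case, the expression is nondecreasing in $j$. In the second, it increases until $j\asymp\tau S^{-2\alpha'/D}$ and then decreases. ∎

The kernel bound holds for the lazy random walk on a $D$-dimensional discrete torus, with $A$ independent of its size. So for $\alpha\ge2D/(D+2)$, a stationary $\alpha$-th moment on the torus gives the same leading guarantee as bounded noise.

## 5 Conclusion

The lag of a moment assumption is invisible in the leading term when $\alpha=2$. For $\alpha<2$ it can change the complexity by the full factor $\tau$, and (1) gives the exact dependence.

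Two secondary factors are not shown to be necessary: $\log(1/\delta)$ in Theorem 1, and $m_*$ in the deterministic term of Theorem 2. Our methods also take the profile as an input. Adapting to an unknown profile is a natural next problem.

## A Auxiliary Facts

**(F1) Maximal ergodic theorem** (Krengel, 1985, §1.6). If $\pi$ is invariant for $Q$ and $w\ge0$, then $w^*=\sup_{n\ge1}\frac1n\sum_{m<n}Q^mw$ satisfies $\|w^*\|_{L^\alpha(\pi)}\le\alpha'\|w\|_{L^\alpha(\pi)}$.

**(F2) Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded by $c$ and their conditional variances sum to at most $v$. With probability at least $1-e^{-q}$, their sum is at most $\sqrt{2vq}+\frac23cq$.

**(F3) Chernoff bound.** If $X_k\in[0,c]$ are adapted, then with probability at least $1-e^{-q}$,
$$\sum_kX_k\le2\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]+cq.$$
This follows from $e^t\le1+2t$ on $[0,1]$ and Markov's inequality.

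## B Technical Lemmas

### B.1 Proof of Lemma 1

Put $w=\|u\|$, $V=V(b)$ and $M=V/\sigma^\alpha$. Jensen's inequality gives
$$\|w\|_{L^\alpha(\pi)}\le\sigma,\qquad Q^mw\le\min\{\sigma_m,\lambda_b\}.\tag{4}$$
The covariance at lag $m$ is $C_m=\pi\langle u,Q^mu-\pi u\rangle$.

**Step 1: Lags below $\tau$.** We claim that, pointwise,
$$\sum_{m<\tau}Q^mw\le\alpha'M(w^*)^{\alpha-1}.\tag{5}$$
For $\alpha=2$ we have $M=\tau$, and the claim is immediate. It is also immediate where $w^*=0$.

Otherwise, fix a state with $a=w^*(z)>0$ and put $\nu=Ma^{\alpha-2}$. The terms with $m+1\le\nu$ sum to at most $\nu a$. By (1) and (4), each remaining term is at most
$$\Big(\frac M{m+1}\Big)^{1/(2-\alpha)}=a\Big(\frac\nu{m+1}\Big)^{1/(2-\alpha)}.$$
Their sum is therefore at most
$$a\int_0^\infty\min\{1,(\nu/t)^{1/(2-\alpha)}\}\,dt=\frac{\nu a}{\alpha-1}.$$
Adding the two parts proves (5).

Since $C_m\le\pi(wQ^mw)$, Hölder's inequality and (F1) give
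$$\sum_{m<\tau}(C_m)_+\le\alpha'M\sigma(\alpha'\sigma)^{\alpha-1}\le2\alpha'V,$$
where we used $(\alpha')^{\alpha-1}\le2$.

**Step 2: Later lags.** Let $v=Q^{\tau-1}u$. Then $\|v\|_{L^\alpha(\pi)}\le\sigma$, and by (4),
$$\|v\|_{L^{\alpha'}(\pi)}\le\sigma^{\alpha-1}\min\{\sigma_{\tau-1},\lambda_b\}^{2-\alpha}\le\sigma^{\alpha-1}M/\tau.$$
For $j\ge1$, consider the measure $\pi(dz)\,|Q^j(z,\cdot)-\pi|(dz')$. Its first marginal is at most $2\cdot4^{-\lfloor j/\tau\rfloor}\pi$, and its second is at most $2\pi$. Hölder's inequality for this measure gives
$$|C_{\tau-1+j}|=|\pi\langle u,Q^jv-\pi v\rangle|\le2\cdot4^{-\lfloor j/\tau\rfloor/\alpha}\,\frac V\tau\le2\cdot2^{-\lfloor j/\tau\rfloor}\frac V\tau.$$
These terms sum to at most $4V$.

The variance of the average is at most $\frac2B\sum_{m\ge0}(C_m)_+\le(4\alpha'+8)V/B\le8\alpha'V/B$. ∎

### B.2 Estimator lemmas

In both lemmas, Assumptions 3 and 4 hold. Probabilities and expectations are conditional on the full history before the subroutine starts.

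**Lemma 2 (Center).** *The output $c$ of Center$(x,n)$ satisfies $\|c-\nabla f(x)\|\le48\sigma$ with probability at least $1-2^{-n/2}$.*

*Proof.* Call a kept answer bad if its error exceeds $16\sigma$. Given the history $m_*$ steps earlier, this has probability at most $1/8$. Indeed, if $\sigma_{m_*}\le2\sigma$, this is Markov's inequality. Otherwise $m_*=2\tau$, and the stationary probability and the total variation error are each at most $1/16$.

Thus at least half of the answers are bad with probability at most $2^n8^{-n/2}=2^{-n/2}$. If fewer than half are bad, the selected ball has radius at most $32\sigma$ and contains a good answer. ∎

**Lemma 3 (Estimator).** *Let $b\le\sigma/48$ and $\|c-\nabla f(x)\|\le48\sigma$. Then Batch$(x,c,b,B)$ uses $B+\mathcal O(\tau\log(\sigma/b))$ calls, and its output $G$ satisfies*
$$\|\mathbb EG-\nabla f(x)\|\le2b,\qquad\mathbb E\|G-\nabla f(x)\|^2\le\frac{144\alpha'V(b)}B+4b^2.$$

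*Proof.* Write $\lambda=\lambda_b$ and $e=\nabla f(x)-c$. The cost follows from $\lambda/b=(\sigma/b)^{\alpha'}$. Also $\lambda\ge\sigma^2/b\ge\|e\|$.

Let $\phi=\operatorname{clip}_{2\lambda}(h_x+e)$, and let $Y$ be its batch average, so that $G-\nabla f(x)=Y-e$. We have
$$\|\phi-h_x-e\|\le(\|h_x\|-\lambda)_+\le\|h_x\|^\alpha\lambda^{1-\alpha},$$
and hence $\|\pi\phi-e\|\le b$.

Clipping is nonexpansive and fixes $e$, so $\|\phi-e\|\le\min\{\|h_x\|,3\lambda\}$. Apply Lemma 1 to $(\phi-e)/3$. For a stationary batch, it gives $\mathbb E\|Y-\pi\phi\|^2\le72\alpha'V(b)/B$.

After the discarded calls, the law of the batch is within total variation $(b/4\lambda)^2$ of the stationary law. Since $\|Y\|\le2\lambda$,
$$\|\mathbb EY-\pi\phi\|\le b,\qquad\mathbb E\|Y-\pi\phi\|^2\le72\alpha'V(b)/B+b^2.$$
Combining these bounds with $\|\pi\phi-e\|\le b$ finishes the proof. ∎

## C Non-Convex Case: Proof of Theorem 1

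The descent argument follows Hübler et al. (2024). Let $a_k=\|\nabla f(x^k)\|$, and let $I_k$ indicate the event $\|G^k-\nabla f(x^k)\|>9b$. By Lemmas 2 and 3, this event has conditional probability at most $\frac1{16}+\frac5{81}\le\frac18$.

The inner product of $\nabla f(x^k)$ with $G^k/\|G^k\|$ is at least $a_k-18b$ when $I_k=0$, and is always at least $-a_k$. Summing the smoothness inequality gives
$$\sum_ka_k(1-2I_k)\le\frac\Delta\gamma+18Kb+\frac{KL\gamma}2.$$

Deterministically, $a_k\le\bar a:=\sqrt{2L\Delta}+KL\gamma$. By (F3), with probability at least $1-\delta$ we have $\sum_ka_kI_k\le\frac14\sum_ka_k+\bar aq$. On this event,
$$\frac12\sum_ka_k\le\frac\Delta\gamma+18Kb+\frac{KL\gamma}2+2q\sqrt{2L\Delta}+2qKL\gamma\le\Big(1+18+\frac12+\frac32+2\Big)Kb.$$
The average gradient norm is therefore at most $46b\le\varepsilon$.

Each iteration uses $8m_*+B+\mathcal O(\tau\log(\sigma/b))$ calls, which is $\mathcal O(V(\varepsilon)/\varepsilon^2)$ by (2). ∎

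## D Convex Case: Proof of Theorem 2

**Step 1: Descent inequality.** Put $e_k=g^k-\nabla f(y^k)$. Smoothness, convexity and $k^2\le2A_k$ give
$$A_kf(x^k)\le A_{k-1}f(x^{k-1})+kf(x^*)+k\langle\nabla f(y^k),z^k-x^*\rangle+L\|z^k-z^{k-1}\|^2.$$
The projection step gives
$$2\eta k\langle g^k,z^k-x^*\rangle\le\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|z^k-z^{k-1}\|^2.$$
By Young's inequality, $k\langle e_k,z^{k-1}-z^k\rangle\le\eta k^2\|e_k\|^2+\|z^k-z^{k-1}\|^2/(4\eta)$. Since $\eta\le1/(4L)$, summation yields
$$A_K\big(f(x^K)-f(x^*)\big)\le\frac{R^2}{2\eta}+\sum_kk\langle e_k,x^*-z^{k-1}\rangle+\eta K^2\sum_k\|e_k\|^2.\tag{6}$$

**Step 2: Error of one iteration.** Write $\nabla=\nabla f(y^k)$. Call $c^k$ accurate if $\|c^k-\nabla\|\le48\sigma$, and condition on a history ending with an accurate center. Let $\chi\in\{0,1\}$ be the coin, and put $\tilde g=c^k+\frac\chi p(G^k-c^k)$. Then
$$\tilde g-\nabla=\frac\chi p(G^k-\nabla)+\Big(1-\frac\chi p\Big)(c^k-\nabla).$$
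Lemma 3 and the parameter choices give $\|\mathbb E\tilde g-\nabla\|\le2b$ and
$$\mathbb E\|\tilde g-\nabla\|^2\le2\Lambda b+\frac{8b^2}p+\frac{2(1-p)}p(48\sigma)^2\le5\Lambda b.$$

The vector $g^k$ is the projection of $\tilde g$ onto the ball of radius $\Lambda$ about $c^k$, and $\|c^k-\nabla\|\le\Lambda/2$. Hence $\|e_k\|\le\|\tilde g-\nabla\|$ and
$$\|g^k-\tilde g\|\le(\|\tilde g-\nabla\|-\Lambda/2)_+\le\|\tilde g-\nabla\|^2/(2\Lambda).$$
Let $\bar e_k=e_k\mathbb I\{c^k\text{ is accurate}\}$. Conditionally on the history before iteration $k$, we obtain
$$\|\mathbb E\bar e_k\|\le5b,\qquad\mathbb E\|\bar e_k\|^2\le5\Lambda b,\qquad\|\bar e_k\|\le2\Lambda.$$

**Step 3: Concentration.** Recall that $\Lambda q=Kb$, $q\ge1$ and $\|x^*-z^{k-1}\|\le2R$. Each of the following holds with probability at least $1-\delta/4$.

- By Lemma 2, all centers are accurate.
- By (F2), $\sum_kk\langle\bar e_k,x^*-z^{k-1}\rangle\le2RK\big(5Kb+\sqrt{10K\Lambda bq}+\frac83\Lambda q\big)\le22RK^2b$.
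- By (F3), $\sum_k\|\bar e_k\|^2\le10K\Lambda b+4\Lambda^2q\le14K^2b^2$.
- By (F3), Batch runs at most $2pK+q\le3pK$ times, where $pK=\min\{K,q(48\sigma/b)^2\}\ge q$.

On their intersection, the right side of (6) is at most $(2+22+3.5)RK^2b$. Since $A_K\ge K^2/2$, the error is at most $55Rb=\varepsilon$.

**Step 4: Oracle calls.** On the same event, the number of calls is
$$Knm_*+\mathcal O\big(pK(B+\tau\log(\sigma/b))\big)=Knm_*+\mathcal O\Big(\frac{qV(b)}{b^2}+\tau\min\{K,qs^2\}\log(2s)\Big).$$
Substitute $K=\mathcal O(\kappa+qs)$. By (2), the term $\tau qs\log(2s)$ is absorbed by $qV(b)/b^2$, and $V(b)=\mathcal O(V(\varepsilon/R))$. ∎

## E Lower Bounds: Proof of Theorem 3

### E.1 A chain with the worst bursts

Fix $b\le\sigma$, let $m$ attain the maximum in (1), and set
$$\lambda=\min\{\sigma_m,\lambda_b\}\ge\sigma,\qquad r=(\sigma/\lambda)^\alpha,\qquad\beta=\frac b{32r\lambda}.$$
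Since $\lambda\le\lambda_b$, we have $\beta\le1/32$. Moreover,
$$\frac{m+1}{r\beta^2}=1024\,\frac{V(b)}{b^2}.\tag{7}$$

**Samples.** Let $\theta_1,\dots,\theta_T\in\{\pm d_0^{-1/2}\}^{d_0}$ be unknown unit vectors. A sample $\zeta=(\hat\theta_1,\dots,\hat\theta_T)$ is zero with probability $1-r$. With probability $r$ it is *active*, and $\hat\theta_i=\vartheta_i/(r\beta)$. Here the vectors $\vartheta_i\in\{\pm d_0^{-1/2}\}^{d_0}$ have mutually independent coordinates and means $\beta\theta_i$. Thus $\mathbb E\hat\theta_i=\theta_i$.

We will use unbiased oracles $\nabla f(x,\zeta)$ satisfying
$$\|\nabla f(x,\zeta)-\nabla f(x)\|\le\frac b{33}\max_i\|\hat\theta_i-\theta_i\|.\tag{8}$$
The right side is at most $(b+32\lambda\,\mathbb I\{\text{active}\})/33$. Such noise is therefore bounded by $\lambda$ and has $L^\alpha$ norm at most $\sigma$.

**Chain.** Take i.i.d. samples $\zeta_t$ and independent uniform labels $U_t\in[0,1]$, for $t\in\mathbb Z$. The state $\xi_t$ is the window $(U_j,\zeta_j)_{t-m\le j\le t}$. The oracle uses the sample with the smallest label in the window, as in the selection rule of Schleimer et al. (2003).

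Under $\pi$, the selected sample has the law of $\zeta$. Also $Q^j(z,\cdot)=\pi$ for $j\ge m+1$, and $m+1\le\tau$, so Assumption 3 holds. Assumption 4 holds at lags $j\le m$ because $\lambda\le\sigma_m\le\sigma_j$, and at later lags because $\sigma\le\sigma_j$.

The selected index changes between two calls exactly when the smallest of their $m+2$ labels is the first or the last. Hence *a switch has probability $2/(m+2)$*. The selection schedule is independent of the samples.

### E.2 Convex problems

Take $T=d_0=1$, $a=4\varepsilon/R$ and $b=33a$, and let
$$f(x,\zeta)=\frac a{2R}x^2-a\hat\theta x,\qquad x^0=0.$$
For small $c$ we have $b\le\sigma$ and $a/R\le L$, and (8) holds. The minimizer is $\theta R$. Every $x$ with $\theta x\le0$ has error at least $2\varepsilon$, so the algorithm identifies $\theta\in\{\pm1\}$ with error probability at most $\delta$.

The Kullback–Leibler divergence between the two laws of one sample is $r\beta\ln\frac{1+\beta}{1-\beta}\le3r\beta^2$. Reveal the schedule and all selected samples. Their expected number is at most $1+2N/(m+2)$.

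By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-\rm KL}$. Together with (7), this gives
$$\ln\frac1{4\delta}\le3r\beta^2\Big(1+\frac{2N}{m+1}\Big)\le\frac3{1024}+\frac{6Nb^2}{1024\,V(b)}.$$
Since $\delta\le1/8$, part (ii) follows from (2). ∎

### E.3 Non-convex problems

**Step 1: The function.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $x=(x_1,\dots,x_T)\in(\mathbb R^{d_0})^T$, put
$$\rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad y_0=1,\qquad y_i=\langle\theta_i,\rho(x_i)\rangle,$$
$$F(x)=\frac12\|x\|^2-\sum_{i=1}^T\psi(y_{i-1})(1+y_i).$$
Then $F(0)-\inf F\le2T$. Each summand involves at most two adjacent blocks and has a Hessian bounded by an absolute constant. Hence $F$ is $\ell$-smooth for an absolute constant $\ell$.

We claim that there is an absolute constant $c_0>0$ such that
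$$y_T\le\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c_0.\tag{9}$$
Let $i$ be the first index with $y_i\le\frac12$. The $i$-th block of the gradient is $x_i-\mu J(x_i)\theta_i$, where
$$J(v)=\frac{I-\rho(v)\rho(v)^\top}{\sqrt{1+\|v\|^2}},\qquad1\le\mu\le1+2\|\psi'\|_\infty.$$
This block vanishes only if $x_i=t\theta_i$ with $t(1+t^2)^{3/2}=\mu$. But $y_i\le\frac12$ then forces $t\le1/\sqrt3$, so the left side is at most $8/9$. Hence the block does not vanish.

Its norm is a continuous function of $\mu$, $\langle\theta_i,x_i\rangle$ and $\|x_i\|$ alone, and tends to infinity with $\|x_i\|$. Compactness proves (9).

**Step 2: The oracle.** Define
$$\Theta_i(x)=1-\psi\Big(32\sum_{j\ge i}(y_j-\tfrac18)_+^2\Big),$$
$$F(x,\zeta)=F(x)-\sum_{i=1}^T\psi(y_{i-1})\,\Theta_i(x)\,\langle\hat\theta_i-\theta_i,\rho(x_i)\rangle.$$
This function is continuously differentiable, and its value and gradient are unbiased.

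Where $\nabla\Theta_i\ne0$, the argument of $\psi$ is at most $\frac12$, which gives $\|\nabla\Theta_i\|\le8\|\psi'\|_\infty$. The $i$-th correction has a nonzero gradient only if $y_{i-1}>\frac14$ and $y_j<\frac14$ for all $j\ge i$. At most one index has this property. Thus, for an absolute constant $C_0$,
$$\|\nabla F(x,\zeta)-\nabla F(x)\|\le C_0\max_i\|\hat\theta_i-\theta_i\|.$$

Suppose that $y_j\le\frac18$ for all $j\ge i$. Near $x$ we then have $\Theta_i=1$, and the terms with index above $i$ vanish. The two terms with index $i$ combine to
$$-\psi(y_{i-1})\big(1+\langle\hat\theta_i,\rho(x_i)\rangle\big).$$
In the earlier $\Theta_l$, the summands with $j\ge i$ have zero value and zero gradient at $x$. This proves the following property.

**(P)** If $y_j\le\frac18$ for all $j\ge i$, then $\nabla F(x,\zeta)$ is given by a formula involving only $x$, $(\theta_l,\hat\theta_l)_{l<i}$ and $\hat\theta_i$. The formula involves $\hat\theta_i$ only if $y_{i-1}>\frac14$.

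**Step 3: Each block needs many active samples.** Draw the $\theta_i$ independently and uniformly, and consider $N$ calls. Put $t_0=1$, and let $t_i$ be the first call whose query has $\max_{j\ge i}y_j>\frac18$. Set
$$H=\Big\lfloor\frac1{256\beta^2}\Big\rfloor\ge\frac1{512\beta^2}.$$
Let $E_i$ be the event that $t_i\le N$ and the calls in $[t_{i-1},t_i)$ use at most $H$ distinct active samples. We show that $\mathbb P(E_i)\to0$ as $d_0\to\infty$, uniformly over algorithms.

Condition on the algorithm's seed, the schedule, the activity of all samples, and everything belonging to blocks $l<i$. Consider an auxiliary run that always answers with the formula in (P). Stop it after $N$ queries, or when an answer would require $\hat\theta_i$ from an $(H+1)$-st active sample. On $E_i$, this run reproduces the true queries up to and including call $t_i$.

The auxiliary queries are functions of at most $H$ copies of $\vartheta_i$. Listed in order of first use, these copies are i.i.d. given $\theta_i$, and independent of $\theta_j$ for $j>i$. For fixed $v$ with $\|v\|\le1$, Hoeffding's inequality gives
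$$\mathbb P\big(\langle\theta_j,v\rangle>\tfrac18\big)\le e^{-d_0/128}.$$
So the probability that some auxiliary query has $y_j>\frac18$ with $j>i$ is at most $TNe^{-d_0/128}$.

For $j=i$, compare with the law under which the $H$ copies are uniform and independent of $\theta_i$. Under that law the probability is at most $Ne^{-d_0/128}$. The likelihood ratio has second moment $(1+\beta^2)^{d_0H}\le e^{d_0/256}$. The Cauchy–Schwarz inequality now gives
$$\mathbb P(E_i)\le TNe^{-d_0/128}+\sqrt N\,e^{-d_0/512}.$$
Choose $d_0$ large enough that $\sum_i\mathbb P(E_i)\le\frac14$.

**Step 4: Counting.** Suppose that $t_T\le N$ and no $E_i$ occurs. Then each of the disjoint intervals $[t_{i-1},t_i)$ contains at least $H$ switches to an active sample. The expected number of such switches in $N$ calls is at most $2rN/(m+1)$. By Markov's inequality and (7),
$$\mathbb P(t_T\le N)\le\frac14+\frac{2rN}{(m+1)TH}\le\frac14+\frac{Nb^2}{TV(b)}.$$
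For $N\le TV(b)/(4b^2)$ this is at most $\frac12$, and the same bound holds for some fixed choice of the $\theta_i$. When $t_T>N$, every query satisfies $\|\nabla F\|\ge c_0$ by (9).

**Step 5: Scaling.** Put $a=2\varepsilon/c_0$, $b=33C_0a$ and $T=\lfloor L\Delta/(2\ell a^2)\rfloor$, and define
$$f(x,\zeta)=\frac{\ell a^2}L\,F\Big(\frac{Lx}{\ell a},\zeta\Big),\qquad x^0=0.$$
For small $c$ we have $b\le\sigma$ and $T\ge1$. The function $f$ is $L$-smooth, has initial gap at most $\Delta$, and satisfies (8). With probability at least $\frac12$, its gradient norm is at least $2\varepsilon$ at each of the first $TV(b)/(4b^2)$ queries. By (2), this number is $\Omega(L\Delta V(\varepsilon)/\varepsilon^4)$, which proves part (i). ∎
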